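# The condition number of singular subspaces of a Gaussian matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** I determine how the condition number of a left singular subspace of a standard Gaussian $m\times n$ matrix depends on which singular values are selected. The results cover all sizes and all nontrivial selections that do not separate the indices $\min\{m,n\},\dots,m$. Up to absolute constants, the expected condition number is the $\ell^2$-norm (real matrices) or the $\ell^3$-norm (complex matrices) of an explicit vector, indexed by the positions where the selection switches on or off. When no single position dominates, the distribution is close to a Fréchet law, with an explicit error bound. The scale of this law is given by exact formulas in the moments of individual singular values.

## 1. Introduction

Let $A\in\Bbbk^{m\times n}$, with $\Bbbk=\mathbb R$ or $\mathbb C$, have singular values $\sigma_1\ge\dots\ge\sigma_m$, padded with zeros if $m>n$. A *selection* $\pi\subset\{1,\dots,m\}$ determines the subspace spanned by the left singular vectors with indices in $\pi$. Building on Sun [Su96], Vannieuwenhoven [V22] showed that its condition number, in the Frobenius and chordal distances, is

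$$
\kappa_\pi(A)=\max_{i\in\pi,\ j\notin\pi}\frac{\sqrt{\sigma_i^2+\sigma_j^2}}{|\sigma_i^2-\sigma_j^2|}. \tag{1.1}
$$

This formula allows an arbitrary selection, and it is the same over both fields. In the spirit of Demmel [D88] and Edelman [E88], I ask how large $\kappa_\pi(A)$ is for a typical matrix, *as a function of $\pi$*, and whether the field remains irrelevant.

The question concerns the smallest gap $\sigma_k-\sigma_{k+1}$ as $k$ runs through an arbitrary prescribed set of indices. Two lines of work come close. The first treats the smallest of *all* gaps, or of all gaps in a spectral window. Limit laws are known for unitary ensembles [BB13], including complex Wishart matrices [SJ12], for the Gaussian orthogonal ensemble [FTW19], for Wigner matrices [B22], and for circular $\beta$-ensembles [Sm26]. These results do not decide whether the index of a small gap belongs to a given set.

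The second line fixes one index in the bulk. Tao [T13] and Erdős and Yau [EY15] found the limit law of such a gap. Tao [T24] and Johnston [J26] proved tail bounds for it, the latter using log-concavity, as I do below. These results do not control the joint occurrence of very small gaps at many indices.

This paper treats arbitrary index sets at every finite size, including indices at the edges of the spectrum. Theorem 1 approximates the distribution of $\kappa_\pi$ in terms of one weight per index. Theorem 2 gives exact formulas for the weights, and Theorem 3 gives their orders of magnitude. The resulting expectation (Corollary 1) shows that the field matters: real matrices can be worse conditioned on average by an unbounded factor. I am not aware of an earlier limit law for the smallest gap over general prescribed index sets.

The weights have appeared in other forms. Their sum is analogous to the volume of the symmetric matrices with a repeated eigenvalue, computed in [BKL18]. In the complex case they are boundary integrals of the type known in physics as exchange coefficients of strongly interacting fermions [VF14].

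### Notation

Put $r=\min\{m,n\}\ge2$, $M=\max\{m,n\}$, and $\nu=M-r$. Let $\beta=1$ if $\Bbbk=\mathbb R$ and $\beta=2$ if $\Bbbk=\mathbb C$, and put $q=\beta+1$. The letter $C$ denotes absolute positive constants. I write $x\lesssim y$ for $x\le Cy$, and $x\asymp y$ for $x\lesssim y\lesssim x$. Since $\pi$ is a selection, the number $3.14\ldots$ is written $\varpi$.

## 2. Statement of the results

Throughout, $A$ has independent standard real or complex Gaussian entries with $\mathbb E|a_{ij}|^2=1$. The *cuts* of a selection are the elements of

$$
\partial\pi=\{1\le k<m \mid \text{exactly one of } k,\ k+1 \text{ lies in } \pi\}.
$$

Write $\kappa_k=\kappa_{\{1,\dots,k\}}$ for the condition number of the dominant $k$-dimensional subspace.

**Lemma 1** (Reduction to cuts). *If $\partial\pi\neq\emptyset$, then $\kappa_\pi=\max_{k\in\partial\pi}\kappa_k$. Moreover,*

$$
2\kappa_k^2=(\sigma_k-\sigma_{k+1})^{-2}+(\sigma_k+\sigma_{k+1})^{-2}.
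$$

I call $\pi$ *admissible* if $\emptyset\ne\partial\pi\subset\{1,\dots,r-1\}$. For $m\le n$, every nontrivial selection is admissible. For $m>n$, a cut $k>n$ gives $\kappa_\pi=\infty$, while the cut $k=n$ adds the classical quantity $1/\sigma_n$ to the maximum.

**Lemma 2** (Weight of a cut). *For $1\le k<r$, the limit*

$$
w_k:=\lim_{t\to\infty}t^q\,\mathbb P(\kappa_k>t)
$$

*exists in $(0,\infty)$, and $\mathbb P(\kappa_k>t)\le2^{q/2}w_kt^{-q}$ for all $t>0$.*

For admissible $\pi$, define the scale and the share of the heaviest cut by

$$
\Lambda_\pi=\Big(\sum_{k\in\partial\pi}w_k\Big)^{1/q},\qquad
\theta_\pi=\max_{k\in\partial\pi}\frac{w_k}{\Lambda_\pi^q}.
$$

The first main result shows that, when $\theta_\pi$ is small, these tail coefficients determine the whole distribution approximately.

**Theorem 1** (Distribution). *For all $m,n$ and every admissible $\pi$,*

$$
\sup_{t>0}\Big|\mathbb P(\kappa_\pi\le t\Lambda_\pi)-\exp(-t^{-q})\Big|\le C\,\theta_\pi^{1/(q+2)}.
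$$

The next two results identify the weights.

**Theorem 2** (Exact weights). *Let $1\le k<r$ and $w_0=0$. Then*

$$
\begin{aligned}
w_{k-1}+w_k&=\frac1{12}\,\mathbb E\Big[2(m+n-1)-\sigma_k^2-\frac{\nu^2-1}{\sigma_k^2}\Big] &&\text{if }\Bbbk=\mathbb R,\\
w_k-w_{k-1}&=\frac1{6\sqrt2}\,\mathbb E\Big[\sigma_k-\frac{\nu^2-1/4}{\sigma_k^3}\Big] &&\text{if }\Bbbk=\mathbb C.
\end{aligned}
$$

**Theorem 3** (Size of the weights). *Over both fields, for all $m,n$ and $1\le k<r$,*

$$
w_k^{1/q}\asymp\frac1{\mathbb E(\sigma_k-\sigma_{k+1})}\asymp\rho_k,
\qquad\text{where}\quad
\rho_k:=r^{-1/6}\Big(\frac{k(r-k)M}{M-k}\Big)^{1/3}.
$$

Note that $\rho_k\le\sqrt r$. The theorems have two consequences. First, they give the order of the expectation.

**Corollary 1** (Expected condition number). *For all $m,n$ and every admissible $\pi$,*

$$
\mathbb E\kappa_\pi\asymp\Big(\sum_{k\in\partial\pi}\rho_k^2\Big)^{1/2}\ \text{ if }\Bbbk=\mathbb R,
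\qquad
\mathbb E\kappa_\pi\asymp\Big(\sum_{k\in\partial\pi}\rho_k^3\Big)^{1/3}\ \text{ if }\Bbbk=\mathbb C.
$$

Second, they give a limit law under an explicit condition, with no restriction on the aspect ratio.

**Corollary 2** (Limit law). *Along any sequence of sizes and admissible selections with*

$$
\max_{k\in\partial\pi}\rho_k^q\Big/\sum_{k\in\partial\pi}\rho_k^q\to0,
$$

*the variable $\kappa_\pi/\Lambda_\pi$ converges in distribution to the Fréchet law $\exp(-t^{-q})$, and $\mathbb E\kappa_\pi\sim\Gamma(1-1/q)\Lambda_\pi$.*

Finally, the weights have explicit limits in the bulk. For $\gamma\ge1$, let

$$
\varrho(x)=\frac1\varpi\sqrt{2(\gamma+1)-x^2-(\gamma-1)^2x^{-2}},\qquad \sqrt\gamma-1<x<\sqrt\gamma+1,
$$

be the Marchenko–Pastur density for singular values. For $0<u<1$, define $x_u$ by $\int_{x_u}^{\sqrt\gamma+1}\varrho=u$.

**Proposition 1** (Bulk weights). *If $r\to\infty$, $M/r\to\gamma\in[1,\infty)$, and $k/r\to u\in(0,1)$, then*

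$$
\frac{w_k}{r}\to\frac{\varpi^2}{24}\varrho(x_u)^2\ \text{ if }\Bbbk=\mathbb R,
\qquad
\frac{w_k}{r^{3/2}}\to\frac{\varpi^2}{18\sqrt2}\varrho(x_u)^3\ \text{ if }\Bbbk=\mathbb C.
$$

## 3. Illustration for square matrices

Let $m=n$, so that $\rho_k=n^{1/6}k^{1/3}$. The dominant subspace of dimension $s<n$ has one cut. Its expected condition number is of order $n^{1/6}s^{1/3}$ over both fields. Theorem 1 says nothing about it, because $\theta_\pi=1$.

The selection $\pi=\{1,3,\dots,2s-1\}$, with $2s\le n$, has the same dimension but $2s-1$ cuts. Now

$$
\mathbb E\kappa_\pi\asymp n^{1/6}s^{5/6}\ \text{ over }\mathbb R,\qquad
\mathbb E\kappa_\pi\asymp n^{1/6}s^{2/3}\ \text{ over }\mathbb C.
$$

The errors in Theorem 1 are $O(s^{-1/4})$ and $O(s^{-1/5})$, respectively, however large $n$ is.

Suppose next that there are $s\to\infty$ cuts whose positions $k/n$ become equidistributed in $[0,1]$. The number $s$ may grow arbitrarily slowly. Summing Proposition 1, with the bound $w_k\lesssim n^{q/2}$ near the edges, gives

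$$
\mathbb E\kappa_\pi\sim\sqrt{\frac\varpi8}\;n^{1/2}s^{1/2}\ \text{ over }\mathbb R,\qquad
\mathbb E\kappa_\pi\sim\Gamma(\tfrac23)\Big(\frac{64\sqrt2}{135\varpi^2}\Big)^{1/3}n^{1/2}s^{1/3}\ \text{ over }\mathbb C.
$$

The constants are approximately $0.627$ and $0.553$. The case $s=n-1$ is the classical smallest gap problem.

Theorem 2 can be checked by hand for real $2\times2$ matrices. There $\mathbb P(\sigma_1-\sigma_2>t)=e^{-t^2/2}$, so $w_1=1/4$. Also $\mathbb E\sigma_1^2=2+\varpi/2$ and $\mathbb E\sigma_1^{-2}=\varpi/2-1$, so the formula gives $(6-3)/12=1/4$.

## 4. Proof of Lemmas 1 and 2

*Proof of Lemma 1.* For $x>y\ge0$,

$$
\frac{2(x^2+y^2)}{(x^2-y^2)^2}=\frac1{(x-y)^2}+\frac1{(x+y)^2}.
$$

The left side increases in $y$ and the right side decreases in $x$. There is a cut between any selected index and any unselected index, so the maximum in (1.1) is attained at a cut. ∎

On the chamber $\sigma_1>\dots>\sigma_r>0$, the singular values have density [F10, Chapter 3]

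$$
p(\sigma)\propto\prod_{i<j}(\sigma_i-\sigma_j)^\beta(\sigma_i+\sigma_j)^\beta\prod_i\sigma_i^{\beta(\nu+1)-1}e^{-\beta\sigma_i^2/2}. \tag{4.1}
$$

Set $p=0$ elsewhere. Every factor is log-concave on the chamber. For $1\le k<r$, put

$$
g_k=\sigma_k-\sigma_{k+1},\quad s_k=\sigma_k+\sigma_{k+1},\quad \delta_k=\mathbb Eg_k,\quad \tilde g_k=(\sqrt2\,\kappa_k)^{-1}.
$$

By Lemma 1, $\tilde g_k^{-2}=g_k^{-2}+s_k^{-2}$, so $\tilde g_k\le g_k\le\sqrt2\,\tilde g_k$.

Use the coordinates $(g,\omega)$, where $g=g_k$ and $\omega$ consists of the midpoint $\mu=s_k/2$ and the other $r-2$ singular values. The Jacobian is one. The function $\Phi_k(g,\omega)=p/g^\beta$ is log-concave. It is also *nonincreasing in $g>0$*. Indeed, decreasing $g$ keeps a point in the chamber, and $g$ enters only through $e^{-\beta g^2/4}$ and nonnegative powers of $\mu^2-g^2/4$ and $(\sigma_j\pm\mu)^2-g^2/4$.

Thus $g_k$ has density $qg^{q-1}h_k(g)$, where $h_k(g)=q^{-1}\int\Phi_k(g,\omega)\,d\omega$ is nonincreasing. By Prékopa's theorem on marginals, $h_k$ is log-concave, hence bounded near zero. Monotone convergence gives

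$$
c_k:=h_k(0+)=\frac1q\int\Phi_k(0+,\omega)\,d\omega\in(0,\infty). \tag{4.2}
$$

**Lemma 3.** *For $1\le k<r$ and $t>0$:*

- (a) $c_k(1-Cc_k^{1/q}t)\le h_k(t)\le c_k$;
- (b) $\delta_k\asymp(\mathbb Eg_k^2)^{1/2}\asymp c_k^{-1/q}$;
- (c) $\mathbb P(\tilde g_k\le t<g_k)\lesssim(c_kt^q)^{1+2/(3q)}$;
- (d) $\delta_k\asymp\delta_{k+1}$ *if* $k+1<r$.

*Proof.* For (a)–(c), rescale the singular values so that $c_k=1$, and omit the index $k$.

(a) We may assume $t^q\le1/2$. Then $h(t)>0$, since the density has mass one. Write $h(t)=e^{-at}$. Log-concavity gives $h(g)\le e^{-ag}$ for $g\ge t$, so $1\le t^q+\Gamma(q+1)a^{-q}$. Hence $a\le C$.

(b) Since $\mathbb P(g\le t)\le t^q$, we have $\delta\gtrsim1$. Monotonicity gives $h(2)\le2^{-q}$, and log-concavity then gives $h(g)\le2^{-qg/2}$ for $g\ge2$. Hence $\mathbb Eg^2\lesssim1$.

(c) We may assume $t\le1$. Put $u=t^{2/3}$. The event implies $g\le\sqrt2\,t$. If also $s>u$, then $g^2=\tilde g^2(1+g^2/s^2)\le t^2(1+2u)$. Thus $t<g\le t(1+u)$, which has probability $\lesssim t^qu$. If instead $s\le u$, then $\Phi(u,\omega)=0$, because $g<s$ in the chamber. Therefore

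$$
\frac1q\int_{s\le u}\Phi(0+,\omega)\,d\omega\le h(0+)-h(u)\lesssim u,
$$

and $\mathbb P(g\le\sqrt2\,t,\ s\le u)\lesssim t^qu$ as well.

(d) Let $T$ replace $(\sigma_k,\sigma_{k+1},\sigma_{k+2})$ by the average of its permutations $(\sigma_k,\sigma_{k+2},\sigma_{k+1})$ and $(\sigma_{k+1},\sigma_k,\sigma_{k+2})$. This linear map sends the chamber into itself and has $|\det T|=1/4$. It turns $(g_k,g_{k+1})$ into $(g_{k+1},g_k)/2$.

After removing the three mutual differences of these variables, the rest of (4.1) is symmetric and log-concave in them, as long as they stay between their neighbors. Hence $p(T\sigma)\ge2^{-3\beta}p(\sigma)$. A change of variables gives $\delta_k\ge2^{-3\beta-3}\delta_{k+1}$, and likewise with the indices exchanged. ∎

*Proof of Lemma 2.* By (a) and (c), $\mathbb P(\tilde g_k\le t)\sim c_kt^q$ as $t\to0$. Hence

$$
w_k=2^{-q/2}c_k. \tag{4.3}
$$

The tail bound follows from $\kappa_k\le1/g_k$ and (a). ∎

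## 5. Proof of Theorem 1

There are three steps:

1. the number of moderately small gaps at the cuts is concentrated;
2. this number controls the rate at which very small gaps occur;
3. the gaps are replaced by the condition numbers.

All gap indices in this section range over $\partial\pi$. Put $c=\sum_kc_k$ and $\theta_k=c_k/c$, so that $\sum_k\theta_k=1$ and $\max_k\theta_k=\theta_\pi$. Define

$$
Y_k=c\,g_k^q,\quad Z=\min_kY_k,\quad F(z)=\mathbb P(Z>z),\quad \eta=\theta_\pi^{1/(q+2)},\quad L=\eta^{-2}.
$$

Since $(\theta_\pi L)^{1/q}=\eta$, Lemma 3(a) shows that the density $f_k$ of $Y_k$ satisfies

$$
(1-C\eta)\theta_k\le f_k(y)\le\theta_k\qquad(0<y\le2L). \tag{5.1}
$$

### 5.1. Counting moderately small gaps

Fix a smooth probability density $\phi$ supported in $[1,2]$. Put $\phi_L(y)=L^{-1}\phi(y/L)$ and $W=\sum_k\phi_L(Y_k)$. By (5.1), $|\mathbb EW-1|\lesssim\eta$.

The Brascamp–Lieb inequality [BL76], in the form for open convex sets [BoL00], states that

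$$
\operatorname{Var}W\le\mathbb E\langle(\nabla^2H)^{-1}\nabla W,\nabla W\rangle
$$

under a probability density $e^{-H}$ with $H$ smooth and $\nabla^2H$ positive definite. For $H=-\log p$, formula (4.1) shows that the Hessian is positive definite and that

$$
\langle\nabla^2H\,\mathbf v,\mathbf v\rangle\ge\beta\sum_k\frac{(v_k-v_{k+1})^2}{g_k^2}.
$$

Regard $W$ as a function of the gaps. Then $\langle\nabla W,\mathbf v\rangle=\sum_k(v_k-v_{k+1})\,\partial W/\partial g_k$, so Cauchy–Schwarz gives

$$
\operatorname{Var}W\le\frac1\beta\sum_k\mathbb E\Big(g_k\frac{\partial W}{\partial g_k}\Big)^2\lesssim L^{-2}\sum_k\mathbb P(Y_k\le2L)\le\frac2L.
$$

Consequently,

$$
\mathbb E|W-1|\lesssim\eta. \tag{5.2}
$$

### 5.2. A differential equation for the minimum

The joint density $f_k(y,\omega)$ of $Y_k$ and $\omega$ is a constant multiple of $\Phi_k((y/c)^{1/q},\omega)$, so it is nonincreasing in $y$. Define

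$$
e_k(y,z)=\int f_k(y,\omega)\,\mathbf 1\{Y_l>z\text{ for all }l\ne k\}\,d\omega.
$$

Define $e_k^*(y,z)$ in the same way, imposing $Y_l>z$ only when $|l-k|\ge2$. Ties have probability zero, so $Z$ has density $-F'(z)=\sum_ke_k(z,z)$.

At fixed $\omega$, increasing $y$ shrinks the adjacent gaps and leaves the others unchanged. Therefore $e_k(y,z)$ and $f_k(y)-e_k^*(y,z)$ are both nonincreasing in $y$. For $z<1/\eta$ and $y\in[L,2L]$, we have $z<y$, and (5.1) yields

$$
e_k(y,z)\le e_k(z,z)\le e_k^*(z,z)\le e_k^*(y,z)+C\eta\theta_k.
$$

Integrate against $\phi_L(y)$ and sum over $k$. The left side becomes $\mathbb E[W\mathbf 1\{Z>z\}]$. The error from replacing $e_k^*$ by $e_k$ on the right is at most

$$
\frac CL\sum_k\sum_{|l-k|=1}\mathbb P(Y_l\le z)\lesssim\frac zL\le\eta.
$$

With (5.2), this proves $|F'(z)+F(z)|\lesssim\eta$ for almost every $z<1/\eta$. Since $F(0)=1$, integration gives

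$$
|F(z)-e^{-z}|\lesssim\eta\qquad(0\le z<1/\eta). \tag{5.3}
$$

### 5.3. From gaps to condition numbers

Put $\tilde Z=c\min_k\tilde g_k^q=(\Lambda_\pi/\kappa_\pi)^q$. Lemma 3(c) gives

$$
0\le F(z)-\mathbb P(\tilde Z>z)\lesssim\sum_k(\theta_kz)^{1+2/(3q)}\le z\,(\theta_\pi z)^{2/(3q)}.
$$

For $q=2,3$ we have $2/(3q)>1/(q+2)$, so this is $\lesssim\eta$ when $z\le\log(1/\eta)$. By (5.3), $|\mathbb P(\tilde Z>z)-e^{-z}|\lesssim\eta$ in that range. For larger $z$, both terms are $\lesssim\eta$ by monotonicity. Taking $z=t^{-q}$ proves Theorem 1. ∎

## 6. Proof of Theorem 2

By (4.2), $c_k$ is an integral over one wall of the chamber. In each case I apply the divergence theorem to a vector field that isolates the relevant walls. Both fields decay exponentially at infinity. The negative moments in the theorem are finite, because for $k<r$ the density contains the factor $(\sigma_k^2-\sigma_r^2)^\beta\le\sigma_k^{2\beta}$.

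### 6.1. The real case

The computation is an analogue of the sum rules for zeros of classical orthogonal polynomials [AB79]. In the variables $\lambda_i=\sigma_i^2$, the density is

$$
P(\lambda)\propto\prod_{i<j}(\lambda_i-\lambda_j)\prod_i\lambda_i^{(\nu-1)/2}e^{-\lambda_i/2}.
$$

Put $x=\lambda_k$, $\ell=(\nu+1-x)/2$, and $S_d=\sum_{j\ne k}(x-\lambda_j)^{-d}$. Define

$$
v_j=\frac{\lambda_j}{x-\lambda_j}\quad(j\ne k),\qquad v_k=-\frac12(xS_1+\ell).
$$

For distinct $i,j\ne k$, we have $(v_i-v_j)/(\lambda_i-\lambda_j)=x/((x-\lambda_i)(x-\lambda_j))$. Differentiating,

$$
\begin{aligned}
P^{-1}\sum_{j\ne k}\partial_j(v_jP)&=\frac x2(S_1^2-S_2)+\ell S_1+\frac{r-1}2,\\
P^{-1}\partial_k(v_kP)&=-\frac x2(S_1^2-S_2)-\ell S_1+\frac14-\frac{\ell(\ell-1)}{2x}.
\end{aligned}
$$

The sums $S_1$ and $S_2$ cancel, leaving

$$
\operatorname{div}(P\mathbf v)=\frac P8\Big(2(m+n-1)-x-\frac{\nu^2-1}x\Big). \tag{6.1}
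$$

Integrate over $\lambda_1>\dots>\lambda_r>\epsilon$, where $P\mathbf v$ is smooth up to the boundary, and let $\epsilon\to0$. The flux through $\lambda_r=\epsilon$ is $O(\epsilon^{(\nu+1)/2})$, since $v_r$ contains the factor $\lambda_r$. On a wall $\lambda_i=\lambda_{i+1}$, the field vanishes unless $i\in\{k-1,k\}$. For these values of $i$, the outward flux tends to

$$
\int(v_{i+1}-v_i)P=\frac32\int\lambda_i\frac P{\lambda_i-\lambda_{i+1}}=\frac34c_i.
$$

Here the integrands are extended to the wall by continuity and integrated over its $r-1$ distinct coordinates. The last equality is (4.2) in the variables $\lambda$. Thus the integral of (6.1) equals $\frac34(c_{k-1}+c_k)$, with $c_0=0$. Now use $w_i=c_i/2$. ∎

### 6.2. The complex case

Here I use a Rellich–Pohozaev identity. Put $\alpha=\nu^2-1/4$ and $\psi=\sqrt p$. On the chamber, $\psi$ is a constant multiple of the determinant formed from the Laguerre functions

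$$
x^{\nu+1/2}e^{-x^2/2}L_j^{(\nu)}(x^2),\qquad 0\le j<r.
$$

These are eigenfunctions of $-d^2/dx^2+x^2+\alpha x^{-2}$. Hence $\Delta\psi=V\psi$, where $V=\sum_i(\sigma_i^2+\alpha\sigma_i^{-2})-E$ for a constant $E$.

Let $\mathbf e=\mathbf e_1+\dots+\mathbf e_k$ and

$$
\mathbf x=2(\partial_{\mathbf e}\psi)\nabla\psi-(\|\nabla\psi\|^2+V\psi^2)\mathbf e.
$$

Then $\operatorname{div}\mathbf x=-\psi^2\partial_{\mathbf e}V$. Integrate over $\sigma_1>\dots>\sigma_r>\epsilon$.

On a wall $\sigma_i=\sigma_{i+1}$ with outward normal $\mathbf n$, we have $\psi=0$, so $\mathbf x\cdot\mathbf n=\|\nabla\psi\|^2\,\mathbf e\cdot\mathbf n$. This vanishes unless $i=k$. On that wall, $\mathbf e\cdot\mathbf n=-1/\sqrt2$, the area element is $\sqrt2\,d\omega$, and $\|\nabla\psi\|^2=2\Phi_k(0+,\omega)$. By (4.2), its flux tends to $-6c_k$.

For the face $\sigma_r=\epsilon$, write $\psi=\sigma_r^{\nu+1/2}\chi$. Since $k<r$, the flux is

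$$
-\epsilon^{2\nu}\int\Big((2\nu+1)\chi\,\partial_{\mathbf e}\chi+2\epsilon\,\partial_{\mathbf e}\chi\,\partial_r\chi\Big).
$$

The first term integrates to zero, because $\chi$ vanishes on the boundary of this face. The second contributes $O(\epsilon^{2\nu+1})$. Letting $\epsilon\to0$ gives

$$
3c_k=u_1+\dots+u_k,\qquad u_i:=\mathbb E[\sigma_i-\alpha\sigma_i^{-3}]. \tag{6.2}
$$

Together with (4.3), this proves Theorem 2. ∎

If $\nu\ge1$, the same argument applies with $k=r$. No wall contributes, and the flux through $\sigma_r=\epsilon$ is $O(\epsilon^{2\nu-1})$. Thus (6.2) then also holds for $k=r$, with $c_r:=0$.

## 7. Proof of Theorem 3: The complex case

The first comparison in Theorem 3 is Lemma 3(b) with (4.3). For the second, I use two standard estimates, valid over both fields:

$$
\mathbb E\max_{i\le r}|\sigma_i-\sqrt M|^8\lesssim r^4,\qquad
\mathbb P(\sigma_i\le t)\le\Big(\frac{Ct\sqrt M}{M-i+1}\Big)^{\beta(M-i+1)}. \tag{7.1}
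$$

The first follows from [DS01, Theorem II.13]. For a complex $M\times r$ matrix $(X+\imath Y)/\sqrt2$, apply it to the real matrix $[X\ Y]$. The second follows from the density bounds for the smallest Wishart eigenvalue in [CD05, Section 3], applied to an $M\times i$ submatrix, and interlacing.

Let $\Bbbk=\mathbb C$. We must show that $c_k\asymp\rho_k^3$. By (7.1),

$$
\mathbb E\sigma_i^{-3}\lesssim\frac{M^{3/2}}{(M-i+1)^3}\quad(i<M),\qquad
\sum_{i\le k}\mathbb E\sigma_i\asymp k\sqrt M. \tag{7.2}
$$

For the lower bound in the second estimate, it suffices to treat $k=r$, since the $\sigma_i$ decrease. That case follows from $(rM)^2=(\mathbb E\sum\sigma_i^2)^2\le\mathbb E\sum\sigma_i\cdot\mathbb E\sum\sigma_i^3$.

If $\nu=0$, then $\alpha=-1/4$, and (6.2) and (7.2) give $c_k\asymp k\sqrt r=\rho_k^3$. Assume from now on that $\nu\ge1$, so that also $3c_k=-\sum_{i>k}u_i$.

### 7.1. The upper bound

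If $\nu\le r$, the two expressions for $c_k$ and (7.2) give

$$
c_k\lesssim k\sqrt r,\qquad
c_k\lesssim r^{3/2}\nu^2\sum_{l=\nu+1}^{M-k}l^{-3}\lesssim r^{3/2}\,\frac{r-k}{M-k}.
$$

The first bound is $\lesssim\rho_k^3$ for $k\le r/2$, and the second is $\lesssim\rho_k^3$ for $k>r/2$.

If $\nu>r$, then $\nu\ge3$, and (7.1) gives $\mathbb E\sigma_i^{-6}\lesssim M^{-3}$. Moreover, $|\alpha^{1/4}-\sqrt M|\lesssim\sqrt r$ and

$$
|\sigma_i-\alpha\sigma_i^{-3}|\le|\sigma_i-\alpha^{1/4}|\,(1+\alpha^{1/4}/\sigma_i)^3.
$$

Cauchy–Schwarz yields $|u_i|\lesssim\sqrt r$. Hence $c_k\lesssim\sqrt r\min\{k,r-k\}\lesssim\rho_k^3$.

### 7.2. The lower bound

By (6.2), Lemma 3(b), and the upper bound,

$$
3(2c_k-c_{k-1}-c_{k+1})=u_k-u_{k+1}\ge\delta_k\gtrsim r^{-1/2}.
$$

Thus $(c_k)$ is concave, and $c_0=c_r=0$ implies $c_k\gtrsim k(r-k)/\sqrt r$. Let $K$ be a large absolute integer. The last bound suffices if $k\le r/2$ or $K\nu\ge r/2$, because then $M/(M-k)\lesssim1$.

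In the remaining case, $k>r/2$ and $K\nu<r/2$. Then (6.2) and (7.2) give

$$
c_k\ge r^{3/2}\Big(\frac1C-\frac{C\nu^2}{(r-k)^2}\Big).
$$

For $K$ large enough, $c_k\gtrsim r^{3/2}\ge\rho_k^3$ whenever $r/2<k\le r-K\nu$. For larger $k$, concavity gives

$$
c_k\ge\frac{r-k}{K\nu}\,c_{r-K\nu}\gtrsim r^{3/2}\,\frac{r-k}{M-k}\gtrsim\rho_k^3.
$$

This proves the complex case. ∎

## 8. Proof of Theorem 3: The real case

I compare the mean gaps over the two fields. Unmarked symbols refer to $\mathbb R$, and a superscript marks the complex case. For $x>0$, let $N(x)$ be the number of singular values above $x$, and put $a_j(x)=\mathbb P(N(x)=j)$. Then

$$
\delta_k=\int_0^\infty a_k(x)\,dx. \tag{8.1}
$$

### 8.1. Log-concavity of the counting function

Stronger properties of counts in $\beta$-ensembles, namely representations as Bernoulli sums, are studied in [In26]. I include a direct proof of the fact needed here.

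**Lemma 4.** *For $1\le j<r$, we have $a_{j-1}a_{j+1}\le a_j^2$.*

*Proof.* The continuous four functions theorem [KR80, Theorem 2.1] states the following. If nonnegative functions satisfy $f_1(\xi)f_2(\zeta)\le f_3(\xi\vee\zeta)f_4(\xi\wedge\zeta)$ on $\mathbb R^d$, then $\int f_1\int f_2\le\int f_3\int f_4$. Here $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.

Put $p_j=p\,\mathbf 1\{N(x)=j\}$. I claim that, for $s,t>0$ and $\xi,\zeta\in\mathbb R^{r-1}$,

$$
p_{j-1}(\xi,s)\,p_{j+1}(t,\zeta)\le p_j(\xi\vee\zeta,s)\,p_j(t,\xi\wedge\zeta).
$$

If the left side is nonzero, both vectors on the right lie in the chamber and have exactly $j$ entries above $x$. The one-variable factors of (4.1) agree on the two sides. The factors $\xi_i^2-s^2$ and $t^2-\zeta_i^2$ do not decrease. For $i<l$, the product $(\xi_i^2-\xi_l^2)(\zeta_i^2-\zeta_l^2)$ either stays the same or increases by $|\xi_i^2-\zeta_i^2|\,|\xi_l^2-\zeta_l^2|$. This proves the claim. Apply the theorem for fixed $s,t$, and then integrate over $s,t$. ∎

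Since $a_0,\dots,a_r$ are positive, Lemma 4 gives $a_ja_{k+i}\le a_ka_{j+i}$ for $j\le k$ and $i\ge0$. Summing over $i$, and arguing symmetrically for $j\ge k$, yields

$$
a_k\ge\min\{\mathbb P(N\ge k),\mathbb P(N\le k)\}\cdot\max_ja_j. \tag{8.2}
$$

### 8.2. Superposition

Forrester and Rains [FR01] proved the following. Merge the singular values of independent real standard Gaussian matrices of sizes $r\times M$ and $(r+1)\times(M+1)$. The values in even positions are then distributed as the singular values of a complex standard Gaussian $r\times M$ matrix.

Thus we may take $N^{\mathbb C}=\lfloor(N+N')/2\rfloor$, where $N'$ is the count for the larger matrix. The count $\tilde N$ for its leading $r\times M$ submatrix is an independent copy of $N$, and interlacing gives $\tilde N\le N'\le\tilde N+2$. With $b_l=\mathbb P(N+\tilde N=l)=\sum_ja_ja_{l-j}$, it follows that

$$
a_k^{\mathbb C}\le b_{2k-2}+b_{2k-1}+b_{2k}+b_{2k+1},\qquad
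b_{2k}\le a_k^{\mathbb C}+a_{k+1}^{\mathbb C}. \tag{8.3}
$$

### 8.3. Comparing the mean gaps

Let $2\le k\le r-2$. Lemma 4 and Cauchy–Schwarz give $b_{2j}\le a_j\sum_i\sqrt{a_{j-i}a_{j+i}}\le a_j$, and similarly $b_{2j+1}\le\sqrt{a_ja_{j+1}}$. Therefore $a_k^{\mathbb C}\le2(a_{k-1}+a_k+a_{k+1})$. By (8.1) and Lemma 3(d), $\delta_k^{\mathbb C}\lesssim\delta_k$.

For the converse, let $J$ be the set of $x$ at which both $\mathbb P(\sigma_k>x)$ and $\mathbb P(\sigma_{k+1}\le x)$ are at least $\epsilon$. Its complement lies in $(0,x_-)\cup(x_+,\infty)$, where $\mathbb P(\sigma_{k+1}\le x_-)=\mathbb P(\sigma_k>x_+)=\epsilon$. Hence

$$
\int_{J^c}a_k\le\mathbb E\big[g_k(\mathbf 1\{\sigma_{k+1}\le x_-\}+\mathbf 1\{\sigma_k>x_+\})\big]\le2\sqrt{\epsilon\,\mathbb Eg_k^2}.
$$

By Lemma 3(b), a small absolute $\epsilon$ makes this at most $\delta_k/2$.

For $x\in J$, (8.2) gives $\max_ja_j\le a_k/\epsilon$. Thus, whenever $|i|\le\epsilon^2/(2a_k)$, both $\mathbb P(N\ge k+i)$ and $\mathbb P(N\le k+i)$ are at least $\epsilon/2$. Applying (8.2) again gives $a_{k+i}\ge\epsilon a_k/2$. There are at least $\epsilon^2/(2a_k)$ such integers $i$, so $b_{2k}\ge\epsilon^4a_k/8$ on $J$. By (8.3) and Lemma 3(d),

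$$
\delta_k\lesssim\int_Jb_{2k}\le\delta_k^{\mathbb C}+\delta_{k+1}^{\mathbb C}\lesssim\delta_k^{\mathbb C}.
$$

For $r\ge4$, Lemma 3(d) extends $\delta_k\asymp\delta_k^{\mathbb C}$ to $k=1$ and $k=r-1$, and the complex case applies.

For $r\le3$, we have $\rho_k\asymp1$ and $\delta_k\asymp\mathbb E(\sigma_1-\sigma_r)$. The last quantity is $\lesssim1$ by (7.1). It is $\gtrsim1$ because $\sigma_1-\sigma_r$ dominates the absolute difference of two row norms of the $r\times M$ matrix, which are independent $\chi_M$ variables. ∎

## 9. Proof of Corollaries 1 and 2

Lemma 2 gives $\mathbb P(\kappa_\pi>t\Lambda_\pi)\le2^{q/2}t^{-q}$. Hence $\mathbb E\kappa_\pi\lesssim\Lambda_\pi$, and the variables $\kappa_\pi/\Lambda_\pi$ are uniformly integrable.

If $\theta_\pi$ is below a suitable absolute constant, Theorem 1 gives $\mathbb P(\kappa_\pi>\Lambda_\pi)\ge1/2$. Otherwise, for the heaviest cut $k$, Jensen's inequality gives

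$$
\mathbb E\kappa_\pi\ge(\sqrt2\,\delta_k)^{-1}\gtrsim w_k^{1/q}\gtrsim\Lambda_\pi.
$$

Thus $\mathbb E\kappa_\pi\asymp\Lambda_\pi$, and Theorem 3 proves Corollary 1. Under the hypothesis of Corollary 2, Theorem 3 gives $\theta_\pi\to0$. Theorem 1 and uniform integrability finish the proof. ∎

## 10. Proof of Proposition 1

Put $Q=(\varpi\varrho)^2$. By the Marchenko–Pastur law and the convergence of the largest singular value [F10, DS01], the empirical distribution of the $\sigma_i/\sqrt r$ tends to $\varrho$, while $\sigma_k/\sqrt r\to x_u$ and $\sigma_1/\sqrt r\to\sqrt\gamma+1$, all in probability. By (7.1), $\sigma_1/\sqrt r$ and $\sqrt r/\sigma_k$ have bounded eighth moments for large $r$. This justifies passing to expectations below.

In the complex case, (6.2) gives

$$
\frac{c_k}{r^{3/2}}\to-\frac1{6\varpi}\int_{x_u}^{\sqrt\gamma+1}Q'\sqrt Q\,dx=\frac{\varpi^2}9\varrho(x_u)^3,
$$

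and (4.3) proves the claim.

In the real case, Theorem 2 gives $(c_{k-1}+c_k)/r\to Q(x_u)/6$. It remains to show that $c_k-c_{k-1}=o(r)$. I first prove that

$$
\max_ja_j(x\sqrt r)\to0\qquad\text{for every }x\in(x_u,\sqrt\gamma+1). \tag{10.1}
$$

The complex singular values form a determinantal process with a projection kernel $\mathcal K$ [F10], so their counts in intervals are sums of independent Bernoulli variables [HK06]. Near $x\sqrt r$, after scaling to unit density, this process converges to the sine-kernel process [JV11]. Let $N_-$ and $N_+$ be the counts in the two intervals of scaled length $R$ adjacent to $x\sqrt r$. Then

$$
\operatorname{Var}N^{\mathbb C}(x\sqrt r)=\iint_{y<x\sqrt r<z}|\mathcal K(y,z)|^2\,dy\,dz\ge-\operatorname{Cov}(N_-,N_+).
$$

A tight family of Bernoulli sums has bounded moments. Hence the right side converges to

$$
\int_0^R\!\!\int_0^R\frac{\sin^2(\varpi(s+t))}{\varpi^2(s+t)^2}\,ds\,dt,
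$$

which is unbounded in $R$. The variance therefore tends to infinity. The largest atom of a Bernoulli sum is at most a constant divided by its standard deviation, so $\max_ja_j^{\mathbb C}\to0$. By (8.3), $a_j^2\le b_{2j}\le2\max_la_l^{\mathbb C}$. This proves (10.1).

Now put $d_i=c_i-c_{i-1}$ and $G(x)=x^2+(\nu^2-1)x^{-2}$. Subtracting consecutive instances of Theorem 2 gives

$$
d_{i+1}+d_i=\frac16\,\mathbb E[G(\sigma_i)-G(\sigma_{i+1})]=\frac16\int_0^\infty G'(x)a_i(x)\,dx.
$$

Therefore

$$
|d_k|\le c_1+\frac16\int_0^\infty|G'(x)|\,\Big|\sum_{i=1}^{k-1}(-1)^ia_i(x)\Big|\,dx,
$$

where $c_1\lesssim r^{1/3}$ by Theorem 3.

Let $I=\sqrt r\,[x_u,\sqrt\gamma+1]$. The integral outside $I$ is at most $\mathbb E\int_{[\sigma_k,\sigma_1]\setminus I}|G'|=o(r)$. On $I$, we have $|G'|=O(\sqrt r)$. By Lemma 4, the sequence $(a_i(x))_i$ is unimodal, so its alternating sums over intervals of indices are bounded by its maximum. By (10.1) and dominated convergence, the integral over $I$ is also $o(r)$.

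Thus $c_k/r\to Q(x_u)/12$, and $w_k=c_k/2$ completes the proof. ∎
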